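# A Sharp Threshold for the Number of Gradients in Stationarity Tests for Lipschitz Functions

Claude

*Autonomous unpublished manuscript*

## PREFACE

Descent methods for nonsmooth optimization collect gradients at several nearby points and stop when some average of them is short. An average of few gradients says more than an average of many, because a long list of perpendicular vectors has a short average even though no two of them oppose each other. This paper studies how few gradients such a test can use if it is to be met with a reasonable amount of work on nonconvex problems.

## ABSTRACT

Call a point $(k,\delta,\varepsilon)$-stationary if some $k$ generalized gradients, taken within distance $\delta$ of it, have a convex combination of length at most $\varepsilon$. We study the randomized oracle complexity of finding such a point for $L$-Lipschitz functions on $R^n$ with initial gap at most $\Delta$. Fix all parameters except $n$, with $\Delta\ge 3L\delta$. We prove that the complexity is bounded if $\varepsilon>L/\sqrt k$, at most polynomial in $n$ if $\varepsilon=L/\sqrt k$, and exponential in $n$ if $\varepsilon<L/\sqrt k$. The lower bound holds for infinitely differentiable functions, with no bound imposed on their second derivatives.

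If the algorithm must also exhibit the $k$ gradients, we find the threshold in every dimension $n\ge k$. It is $L\sqrt{(n+1-k)/(kn)}$, and below it no finite number of oracle calls is enough for all functions in the class.

## 1. INTRODUCTION

We consider the problem

$$\text{minimize } f(x),\qquad x\in R^n,$$

where $f$ is Lipschitz with constant $L$, need not be convex, and is known only through an oracle. A point $x_0$ with $f(x_0)-\inf f\le\Delta$ is given.

Mifflin's algorithm [15], which builds on Wolfe [21] and Lemaréchal [14], keeps a set of generalized gradients taken near the current point. It measures stationarity by the shortest vector in their convex hull. Mifflin notes that $n+1$ of these gradients always suffice, by Carathéodory's theorem, and his Lemma 4.4 leads to the alternative count $O(L^2/\varepsilon^2)$ for tolerance $\varepsilon$. We ask how many are necessary. Thus we limit the test to $k$ gradients and ask what it costs to satisfy it.

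The two extreme cases have been studied closely. With no limit on $k$ the test is that of Goldstein [7]. Zhang, Lin, Jegelka, Sra and Jadbabaie [22] showed that a randomized method meets it with about $\Delta L^2/(\delta\varepsilon^3)$ oracle calls in every dimension. Their result was extended in [4,5,19], and lower bounds of the same order are given in [10]. Deterministic methods have no dimension-free guarantee [9] and in fact need exponentially many calls [6,11].

With $k=1$ the test is called near-approximate stationarity. Kornowski and Shamir [12] proved that even randomized methods need exponentially many calls for it when $\varepsilon/L$ is a sufficiently small constant. This is the closest earlier result. Their hard functions resemble a cone near an apparent minimizer. Gradients on opposite sides of the tip can cancel, so their construction does not address $k\ge2$.

We show that for every fixed $k$, and $\Delta\ge3L\delta$, the change from polynomial to exponential dependence on $n$ takes place exactly at

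$$\varepsilon=L/\sqrt k .$$

This is the length of the average of $k$ perpendicular vectors of length $L$. So an efficient method cannot guarantee more cancellation than perpendicular vectors provide. For $k=1$, the hardness in [12] extends to every fixed $\varepsilon<L$. For $k=2$, it is exponentially hard even to locate a neighborhood containing either a slightly shortened gradient or two gradients at a slightly obtuse angle. The lower bound has the form $\exp(cn/k)$ when $\varepsilon$ is a fixed fraction of the threshold, so it is superpolynomial whenever $k=o(n/\log n)$.

Section 3 gives the upper bound. It combines a known descent method with an elementary finite-dimensional form of Maurey's lemma [17,1], and we claim no novelty for these ingredients.

In section 4 we show that the tolerance reached in section 3 is the best possible in each dimension for methods that must exhibit their gradients.

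Section 5 contains the main result, in which a method only has to name a point near which suitable gradients exist. We construct a function that has slope almost $L$ throughout a ball around every point examined, but whose values at those points are almost zero. It is assembled from many independent random functions on successively smaller scales. As in [12], concentration of measure hides the directions of descent. The argument that each call uncovers only one layer follows a familiar pattern [16,2]. We also use two classical geometric devices: random coverings, as in Rogers [18], and rotation through an angle that varies slowly with the logarithm of the scale, as in John [8].

We write $\langle x,y\rangle$ for the scalar product, $|x|$ for the Euclidean norm, and $|x|_1$, $|x|_\infty$ for the sum and maximum norms. As in [15], $Nr(G)$ is the point of $\mathrm{conv}(G)$ nearest to the origin.

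## 2. DEFINITIONS AND PRELIMINARY RESULTS

### 2a. Stationarity with $k$ Gradients

Let $\partial f$ denote Clarke's generalized gradient [3]. For continuously differentiable $f$ it consists of the gradient alone.

**Definition 1.** A *$(k,\delta,\varepsilon)$-certificate* at $x$ consists of points $y_1,\dots,y_k$, not necessarily distinct, and vectors $g_i\in\partial f(y_i)$ such that

$$|y_i-x|\le\delta\ \text{ for all } i\qquad\text{and}\qquad |Nr(\{g_1,\dots,g_k\})|\le\varepsilon .$$

The point $x$ is *$(k,\delta,\varepsilon)$-stationary* if such a certificate exists.

The *location problem* is to output a $(k,\delta,\varepsilon)$-stationary point. The *certification problem* is to output a certificate as well. Both are trivial if $\varepsilon\ge L$. We define

$$\kappa(k,n)=\sqrt{\frac{n+1-k}{kn}}\quad\text{for } n\ge k,\qquad \kappa(k,n)=0\quad\text{for } n<k .$$

This number is nondecreasing in $n$ and tends to $1/\sqrt k$.

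### 2b. Oracles and Known Upper Bounds

In the lower bounds, a call at $x$ returns the germ of $f$ at $x$. This covers every oracle that gives the same answer for two functions agreeing near $x$, including one that returns derivatives of all orders. Algorithms may be adaptive and randomized and may call the oracle anywhere in $R^n$. Only calls are counted. The upper bounds use only function values, and gradients at points of differentiability.

**Proposition 1** [5]. *Let $0<\theta\le L$ and $M=1+\Delta/(\delta\theta)$. There is a randomized algorithm that makes $O(ML^2\theta^{-2}\log 2M)$ calls and, with probability at least $1/2$, returns a point $x$ and a finite set $G$ of gradients, evaluated within distance $\delta$ of $x$, with $|Nr(G)|\le\theta$.*

The next bound comes from exhaustive search.

**Proposition 2.** *The location problem can be solved, for every $k\ge1$, with at most $1+(1+2\Delta/(\delta\varepsilon))(1+8L/\varepsilon)^n$ calls.*

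*Proof:* Evaluate $f$ on an $\varepsilon\delta/(4L)$-net of the ball of radius $\delta$ about the current point $x$. Such a net needs at most $(1+8L/\varepsilon)^n$ points. If one of them improves $f$ by at least $\varepsilon\delta/2$, move there and repeat. Otherwise $f\ge f(x)-3\varepsilon\delta/4$ on the ball. A minimizer $y$ of $f+\varepsilon|\cdot-x|$ on the ball is then interior, so $\partial f(y)$ contains a vector of length at most $\varepsilon$. □

## 3. THE ALGORITHM

Suppose that $\kappa(k,n)L<\varepsilon<L$, and put $\theta=(\varepsilon-\kappa(k,n)L)/2$.

**Step 1** (Descent). Obtain $x$ and $G$ from Proposition 1. Set $z=Nr(G)$.

**Step 2** (Deletion). Replace $G$ by a minimal subset whose convex hull contains $z$. If it has at most $k$ elements, stop.

**Step 3** (Projection). Replace $z$ by a nearest point of the relative boundary of $\mathrm{conv}(G)$. Go to Step 2.

**Lemma 3.1.** *Suppose that on entry to Step 2 the set $G$ has affine dimension at most $d$ and lies within distance $R$ of $z$. Then the algorithm stops, and the final value of $z$ is within $\kappa(k,d)R$ of its present value.*

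*Proof:* We use induction on $d$ and translate so that $z=0$. After Step 2, $\mathrm{conv}(G)$ is a simplex with $0$ in its relative interior. If $d<k$ the algorithm stops at once. Since $\kappa$ is monotone, we may assume that the simplex has dimension exactly $d\ge k$.

Some vertex $g$ has barycentric weight $\lambda\le1/(d+1)$. The point $-\lambda g/(1-\lambda)$ lies on the opposite facet. Hence the point $z'$ chosen in Step 3 has length $\rho\le R/d$. Within the span of $G$, the ball of radius $\rho$ about $0$ lies in the simplex and touches a facet at $z'$. So $z'$ is perpendicular to that facet, whose vertices are therefore within $\sqrt{R^2-\rho^2}$ of $z'$.

By induction and $\kappa\le1$, the final point has squared length at most

$$\rho^2+\kappa(k,d-1)^2(R^2-\rho^2)\le R^2\left[d^{-2}+\kappa(k,d-1)^2(1-d^{-2})\right]=R^2\kappa(k,d)^2 .\qquad\square$$

**Theorem 3.2.** *If $\kappa(k,n)L<\varepsilon<L$, the algorithm solves the certification problem with probability at least $1/2$, using the number of calls given in Proposition 1.*

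*Proof:* If Step 1 succeeds, then $|z|\le\theta$ and $G$ lies within $L+\theta$ of $z$. By Lemma 3.1 the final $z$ has length at most $\theta+\kappa(k,n)(L+\theta)\le\varepsilon$. □

*Remark:* If $f$ is weakly upper semismooth, Step 1 can instead be carried out deterministically, in finitely many calls, by Mifflin's algorithm with deletion rule I. This follows from Theorem 4.1 and Lemma 5.1 of [15].

## 4. A LOWER BOUND FOR CERTIFICATION

We now show that $\kappa(k,n)$ cannot be lowered in any dimension. For $k=1$, an impossibility result of this kind appears in [22]. Our functions have their gradients near the vertices of a regular simplex, except on a set that the algorithm cannot find.

**Theorem 4.1.** *Let $1\le k\le n$ and $\varepsilon<\kappa(k,n)L$. For every $T\ge1$, $\Delta>0$ and $\tau>0$ there is a random $C^\infty$ function $f$ on $R^n$, with Lipschitz constant at most $L$ and $\sup f-\inf f\le\Delta$, having the following property. If an algorithm makes $T$ calls and outputs any points $y_1,\dots,y_k$, then*

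$$P\big(|Nr(\{\nabla f(y_1),\dots,\nabla f(y_k)\})|\le\varepsilon\big)\le\tau .$$

*Proof:* Take $L=1$ and identify $R^n$ with the hyperplane $x_0+\dots+x_n=0$ in $R^{n+1}$. Let $v_0,\dots,v_n$ be the normalized projections of the coordinate vectors onto it. Their pairwise scalar products equal $-1/n$. Thus convex weights $\lambda$ supported on at most $k$ indices satisfy

$$\Big|\sum\lambda_iv_i\Big|^2=(1+1/n)\sum\lambda_i^2-1/n\ge\kappa(k,n)^2 .$$

Choose $a\ge2$ with $\kappa(k,n)-2n/a>\varepsilon$. Regard the outputs as further calls, and put $J=T+k$. It suffices to arrange that, with probability at least $1-\tau$, the gradient at each of the $J$ calls is within $2n/a$ of some $v_i$.

*Construction.* For $i=0,\dots,n$, let $\varphi_i^0$ be an increasing piecewise linear function with

$$\varphi_i^0(0)=0,\qquad \varphi_i^0(y+1)=\varphi_i^0(y)+1 .$$

Choose it to have slopes $a^{i+1}$ and $a^{-i-1}$ and two kinks per period, neither at an integer. Choose $\rho_1$ so that, for each $i$, the kinks and the integers are at mutual distance at least $4\rho_1$. Deterministic radii $\rho_{j+1}\le\rho_j/8$ will be specified below.

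At stage $j=1,\dots,J$, draw independent numbers $u_{ij}$ uniformly from $[\rho_j/2,\rho_j]$. At every kink $z$ of $\varphi_i^{j-1}$, exchange the slopes on $[z-u_{ij},z]$ and $[z,z+u_{ij}]$. Call the result $\varphi_i^j$. This replaces each kink by three and leaves the function unchanged outside these intervals. By induction the kinks after stage $j$ are at least $\rho_j/2$ apart, so modifications at different kinks do not overlap.

Let $\varphi_i$ be the convolution of $\varphi_i^J$ with an even smooth probability density supported in $[-\rho_{J+1},\rho_{J+1}]$. Then $\varphi_i=\varphi_i^j$ at distance greater than $2\rho_{j+1}$ from the kinks of $\varphi_i^j$. All these functions are increasing and fix the integers, so they differ from the identity by at most $1$.

Define $t(x)$ by

$$\sum_{i=0}^n\varphi_i(x_i-t(x))=0,$$

and define $t^j(x)$ in the same way from the $\varphi_i^j$. Both have absolute value at most $1$. Put $f=\sqrt{(n+1)/n}\;t$. By the implicit function theorem $f$ is smooth, and

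$$\nabla f(x)=\sum_i\varphi_i'(x_i-t(x))\,v_i\Big/\sum_i\varphi_i'(x_i-t(x)) .\tag{4.1}$$

In particular $f$ is $1$-Lipschitz.

Call $x$ *$j$-clear* if, for every $i$, the number $x_i-t^j(x)$ is more than $2\rho_{j+1}$ from all kinks of $\varphi_i^j$. In that case $t=t^j$ near $x$. The derivatives in (4.1) are then distinct integer powers of $a$, so $\nabla f(x)$ is within $2n/a$ of some $v_i$.

*Probability of being clear.* Fix $x$ and the stages before $j$. Fix also an index $i$ and all $u_{lj}$ with $l\ne i$, and write $u=u_{ij}$. Let $z$ be a kink of $\varphi_i^{j-1}$, and let $z(u)$ be one of $z-u$, $z$, $z+u$. If $x_i-t^j(x)$ is within $2\rho_{j+1}$ of $z(u)$, then

$$\Gamma(u)=\varphi_i^j(z(u))+\sum_{l\ne i}\varphi_l^j(x_l-x_i+z(u))$$

has absolute value at most $2(n+1)a^{n+1}\rho_{j+1}$.

The function $\Gamma$ is monotone and changes at rate at least $a^{-n-1}$. Indeed, for $z(u)=z\pm u$ its first term equals $\varphi_i^{j-1}(z\pm u)$, and all terms move in the same direction. For $z(u)=z$ only the first term varies, at rate $a^{i+1}-a^{-i-1}\ge1$. Hence $u$ must lie in an interval of length at most $4(n+1)a^{2n+2}\rho_{j+1}$.

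Only kinks $z$ within distance $2$ of $x_i$ matter, and their number is bounded in terms of $j$. So $x$ fails to be $j$-clear with probability at most $C_j\rho_{j+1}/\rho_j$, where $C_j$ depends only on $n$, $a$ and $j$. Choose $\rho_{j+1}$ to make this at most $\tau/J$.

*Conclusion.* Fix the random choices of the algorithm. Consider the auxiliary run in which call $j$ is answered using $t^j$ in place of $t$. Its $j$th point depends only on the stages before $j$. Hence, with probability at least $1-\tau$, the $j$th point is $j$-clear for every $j$. On that event the auxiliary and true runs coincide, and all gradients have the required form. Finally, replacing $f(x)$ by $bf(x/b)$ with small $b>0$ gives the bound $\Delta$. □

## 5. A LOWER BOUND FOR LOCATION

The functions of section 4 have short gradients near every point, so the location problem is trivial for them. We now need to control the gradient on entire balls.

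### 5a. One Block

The first lemma provides a random function whose fluctuations and whose affine regions have comparable size, in every dimension.

Let $m\ge2$ and $0<r\le1/8$, and write $\bar y$ for the mean of the coordinates of $y\in R^m$. A function $W$ on $R^m$ has *type I* at $x$ if, for some $i$, $W(y)-y_i$ is constant on the cube $|y-x|_\infty<r$. It has *type II* at $x$ if $W(y)+\bar y$ is constant on that cube.

**Lemma 5.1.** *There is a random function $W$ on $R^m$, with translation invariant distribution and Lipschitz constant $1$ for $|\cdot|_\infty$, such that for every $x$:*

(a) *$P(|W(x)|>t)\le2e^{-2t}$ for $t\ge0$;*

(b) *each of the two types occurs at $x$ with probability at least $1/2-12r$.*

*Proof:* Let $\Pi$ be a Poisson process in $R^m$ with intensity $m!/m^{2m}$. Define

$$w(y)=\min\{y_1,\dots,y_m,\;m-\bar y\},\qquad W(x)=\max_{z\in\Pi}w(x-z).$$

The set $\{w\ge t\}$ is empty or a simplex, and has volume $(m(m-2t))_+^m/m!$. So the maximum is attained, and the expected number of $z\in\Pi$ with $w(x-z)\ge t$ is

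$$\Lambda(t)=(1-2t/m)_+^m .$$

Invariance and the Lipschitz property are immediate. For $t\ge0$ we have $P(W(x)\ge t)\le\Lambda(t)\le e^{-2t}$ and $P(W(x)<-t)=e^{-\Lambda(-t)}\le e^{-2t}$. This proves (a).

For (b), consider the event that some $z\in\Pi$, with $t=w(x-z)$, satisfies two conditions:

1. All but one of the $m+1$ affine functions defining $w$ are at least $t+2r$ at $x-z$.
2. Every other $z'\in\Pi$ has $w(x-z')<t-2r$.

At most one $z$ can do so. On this event $W$ has type I or II at $x$, according to which affine function is smallest.

Write $y=x-z$. If the smallest function is $y_i=t$, condition 1 confines the other coordinates to a simplex of volume $(m(m-2t-4r)+2r)_+^{m-1}/(m-1)!$. There are $m$ choices of $i$. If it is $m-\bar y=t$, use the variables $(y_1,\dots,y_{m-1},t)$. The Jacobian is $m$, and the simplex has volume $(m(m-2t-2r))_+^{m-1}/(m-1)!$. For either type, therefore, the points satisfying condition 1 have intensity, with respect to $t$, at least

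$$(1-2(t+2r)/m)_+^{m-1}=-\tfrac12\Lambda'(t+2r).$$

By the Mecke formula [13], the remaining points may be treated as an independent copy of $\Pi$, so condition 2 contributes the factor $e^{-\Lambda(t-2r)}$. Substitute $v=\Lambda(t+2r)$ and put $\alpha=8r\le1$. Each type then has probability at least

$$\frac12\int_0^\infty\exp\big(-(v^{1/m}+\alpha/m)^m\big)\,dv .$$

The expression $(v^{1/m}+\alpha/m)^m$ is at most $e^\alpha v$ for $v\ge1$, and at most $v+e^\alpha-1$ for $v\le1$. In both cases it is at most $e^\alpha v+2\alpha$. The probability is thus at least $e^{-3\alpha}/2\ge1/2-12r$. □

### 5b. One Scale

Fix $\gamma\in(0,1)$ and set

$$\eta=\gamma/40,\qquad K=e^{20/\eta},\qquad r=\eta^2/24,$$

$$m=\lceil k/\eta^2\rceil,\qquad B=\lfloor n/(2m)\rfloor,\qquad s=\lceil(1/2-2\eta^2)B\rceil .$$

Assume for now that $B\ge1$, and note that $s\ge B/4$. Divide $2mB$ of the coordinates into two *halves*, each consisting of $B$ blocks of size $m$. Write $x^b$ for block $b$ of $x$. We use a seminorm on points and a norm on gradients:

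$$N(x)=B^{-1/2}\sum_{b=1}^{2B}|x^b|_\infty,\qquad \|g\|=\max\Big\{|g|,\;B^{-1/2}\max_{|S|\le kB}\sum_{i\in S}|g_i|\Big\}.$$

Here $S$ ranges over sets of coordinates. The second term in $\|g\|$ is what allows $\eta$ to be independent of $k$.

We have $N(x)\le\sqrt2\,|x|$. If a function is $1$-Lipschitz for $N$, its gradient $g$ vanishes on the unused coordinates and has $|g^b|_1\le B^{-1/2}$ in every block. Consequently

$$\|g\|\le2\quad\text{for every gradient of such a function.}\tag{5.1}$$

Call a vector *standard for a half* if $s$ of its coordinates, all in that half, equal $s^{-1/2}$ and the others vanish. Such a vector $a$ has $|a|=\|a\|=1$.

**Lemma 5.2.** *There are deterministic numbers $r_0>0$ and $\beta=\beta(\gamma)>0$ with the following property. For either half there are a random Lipschitz function $p$ on $R^n$ and a random closed set $A$ such that, with $D(x)=\inf_{x'\in A}N(x-x')$:*

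(a) *$P(x\notin A)\le4e^{-\beta B}$ for every $x$;*

(b) *$|p(x)|\le1+2D(x)$ for every $x$;*

(c) *if $D(x)<2K^2$, there is a standard vector $a$ for that half such that $\|\nabla p(y)-a\|\le5\eta$ for almost every $y$ with $|y-x|<r_0$.*

*Proof:* Take independent copies $W_b$ of $W$ for the $B$ blocks of the half. Put

$$\hat p(x)=s^{-1/2}\sum_b\big(W_b(x^b)-EW(0)\big),\qquad \rho=\tfrac12\eta^2r\sqrt B,\qquad \sigma=\rho/(2K^2).$$

Let $\hat A$ be the set of $x$ such that $|\hat p(x)|\le\sigma$ and each type occurs at $x$ in at least $(1/2-\eta^2)B$ of these blocks.

Each type has probability at least $1/2-\eta^2/2$. By Hoeffding's inequality, each count is too small with probability at most $e^{-\eta^4B/2}$. If $|\hat p(x)|>\sigma$, the centered sum exceeds

$$\sigma\sqrt s\ge\eta^2rB/(8K^2)$$

in absolute value. By Lemma 5.1(a) and Bernstein's inequality for variables with exponential tails [20], this has probability at most $2e^{-\beta'B}$, with $\beta'>0$ depending only on $\gamma$. Thus (a) holds for $\hat A$.

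The function $\hat p$ has Lipschitz constant at most $\sqrt{B/s}\le2$ for $N$. Hence $|\hat p|\le\sigma+2\hat D$, where $\hat D$ is the $N$-distance to $\hat A$.

Suppose that $\hat D(x)<\rho$, and choose $x'\in\hat A$ with $N(x-x')<\rho$. Fewer than $\eta^2B$ blocks satisfy $|x^b-x'^b|_\infty\ge r/2$. Among the other blocks we can therefore select $s$ of type I and $s$ of type II at $x'$. In particular $2s\le B$. In the selected blocks the gradient of $W_b$ is constant for $|y-x|<r/2$. For almost every such $y$, the vector $\nabla\hat p(y)$ is a sum of three parts.

- The selected blocks of type I give a fixed standard vector $a$.
- The selected blocks of type II give $ms$ entries equal to $-1/(m\sqrt s)$. The norm $\|\cdot\|$ of this part is at most $\max\{m^{-1/2},2k/m\}\le\eta$.
- At most $4\eta^2B$ blocks remain, each contributing a vector of sum norm at most $s^{-1/2}$. The norm of this part is at most $\max\{4\eta,8\eta^2\}=4\eta$.

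So $\|\nabla\hat p(y)-a\|\le5\eta$. Now take $p(x)=\hat p(\sigma x)/\sigma$, $A=\hat A/\sigma$ and $r_0=r/(2\sigma)$. □

### 5c. Joining the Scales

Given $\delta>0$ and $T\ge1$, put $J=T+2$ and $\sigma_j=2\delta K^{-j}$ for $j\ge-1$. For $j=1,\dots,J$ take independent pairs $(p,A)$ from Lemma 5.2, using the two halves alternately. Rescale the $j$th pair to

$$p_j(x)=\sigma_j\,p(x/\sigma_j),\qquad A_j=\sigma_jA .$$

We call this pair *level $j$*, and write $D_j$ for the $N$-distance to $A_j$. Define

$$R(x)=\max\Big\{\sigma_{J-1},\;\max_{1\le j\le J}\min\{D_j(x),\sigma_{j-2}\}\Big\}.\tag{5.2}$$

This function is $1$-Lipschitz for $N$. It selects the levels to be used at $x$, through the weights

$$c_j(t)=\begin{cases}\cos\big(\tfrac\pi2\log_K(t/\sigma_{j-1})\big)&\text{if }\sigma_j<t<\sigma_{j-2},\\[2pt] 0&\text{otherwise.}\end{cases}$$

At most two weights are nonzero at any $t$, and their indices are consecutive. Also $\sum_{j=1}^Jc_j(t)^2\le1$, with equality for $\sigma_{J-1}\le t\le\sigma_0$. Put

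$$F_0(x)=\sum_{j=1}^Jc_j(R(x))\,p_j(x).\tag{5.3}$$

If $c_j(R(x))>0$, then $\sigma_j<R(x)<\sigma_{j-2}$. By (5.2) and Lemma 5.2(b), it follows that

$$D_j(x)\le R(x)<\sigma_{j-2}\qquad\text{and}\qquad|p_j(x)|\le3R(x).\tag{5.4}$$

Choose a deterministic $\zeta>0$ so small that $\zeta<r_0\sigma_J$, $3\zeta\le\sigma_{J-1}$, and

$$\sum_j|c_j(t)-c_j(t')|\le\eta\quad\text{whenever }|t-t'|\le\sqrt2\,\zeta .\tag{5.5}$$

Let $F$ be the convolution of $F_0$ with a smooth probability density supported in the ball of radius $\zeta$.

**Lemma 5.3.** *For every $x$ there is a vector $u(x)$ with nonnegative coordinates such that*

$$\|\nabla F(x)-u(x)\|\le10\eta .$$

*It has at most $B$ nonzero coordinates, each at most $2B^{-1/2}$. Moreover $|u(x)|\le1$, with equality if $R(x)\le\sigma_0$.*

*Proof:* Let $V$ be the closed ball of radius $\zeta$ about $x$. Suppose that $c_j(R(y))>0$ for some $y\in V$. By (5.4),

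$$D_j(x)<\sigma_{j-2}+\sqrt2\,\zeta<2K^2\sigma_j .$$

Lemma 5.2(c) then gives a standard vector $a_j$ with $\|\nabla p_j-a_j\|\le5\eta$ almost everywhere on $V$. Define

$$u(x)=\sum_jc_j(R(x))\,a_j .$$

Consecutive levels use different halves, so the vectors occurring in this sum have disjoint supports. This gives the assertions about the coordinates and length of $u(x)$.

For almost every $y\in V$,

$$\nabla F_0(y)=\sum_jc_j(R(y))\nabla p_j(y)+\sum_jp_j(y)\,c_j'(R(y))\nabla R(y).$$

Both sums may be restricted to the at most two indices with $c_j(R(y))>0$, because a Lipschitz function has zero gradient almost everywhere on its zero set. For these indices $|c_j'(R)|\le\pi/(2R\ln K)$. By (5.1) and (5.4), the second sum has norm at most $6\pi/\ln K\le\eta$. By (5.5), the first sum differs from $u(x)$ by at most $5\sqrt2\,\eta+\eta$ in norm. Hence $\|\nabla F_0(y)-u(x)\|\le10\eta$ almost everywhere on $V$. Averaging gives the result. □

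The next lemma shows that an algorithm meets the finest level first and uncovers at most one more level with each call.

**Lemma 5.4.** *Let an algorithm call the oracle for $F$ at $x^1,\dots,x^T$ and output $x^{T+1}$. With probability at least $1-4J^2e^{-\beta B}$, every one of these points satisfies*

$$R(x^t)\le\sigma_1\qquad\text{and}\qquad|F(x^t)|\le5\sigma_1 .$$

*Proof:* For $2\le j\le J$, define $R^{(j)}$ by omitting levels $1,\dots,j$ from (5.2). Then $R^{(j)}\le\sigma_{j-1}$. Put

$$F_0^{(j)}=\sum_{i\ge j}c_i(R^{(j)})\,p_i ,$$

and let $F^{(j)}$ be its convolution with the same density as before. This function depends only on levels $j,\dots,J$.

Suppose that $x\in A_1\cap\dots\cap A_j$. For $|y-x|\le2\zeta$ and $i\le j$ we have $D_i(y)\le2\sqrt2\,\zeta\le\sigma_{J-1}$. Therefore

$$R(y)=R^{(j)}(y)\le\sigma_{j-1}\le\sigma_1 ,$$

and $c_i(R(y))=0$ for $i<j$. So $F=F^{(j)}$ near $x$. By (5.4) we also have $|F(x)|\le3\sqrt2\,\sigma_1\le5\sigma_1$.

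Fix the random choices of the algorithm and put $j(t)=J-t+1$. Consider the auxiliary run in which call $t$ is answered using $F^{(j(t))}$. Its $t$th point, for $1\le t\le T+1$, depends only on levels with index greater than $j(t)$. By independence and Lemma 5.2(a), that point lies in $A_1\cap\dots\cap A_{j(t)}$ except with probability at most $4Je^{-\beta B}$.

If this membership holds for every $t$, the two runs coincide, by induction on $t$. Since $j(t)\ge2$, the required bounds then hold at every point. □

### 5d. The Main Theorem

**Theorem 5.5.** *For every $\gamma\in(0,1)$ there are $c,C>0$, depending only on $\gamma$, such that the following holds. For all integers $n,k,T\ge1$ and all $L,\delta>0$ there is a random $C^\infty$ function $f$ on $R^n$ with Lipschitz constant at most $L$ and*

$$\sup f-\inf f\le3L\delta .$$

*Let any randomized algorithm make $T$ calls to $f$ and output a point. Let $Y$ be the union of the closed balls of radius $\delta$ about these $T+1$ points. Then, with probability at least $1-CT^2e^{-cn/k}$:*

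(a) *for each $y\in Y$, the vector $\nabla f(y)/L$ is within distance $\gamma/2$ of a unit vector with nonnegative coordinates;*

(b) *for all $y_1,\dots,y_k\in Y$,*

$$|Nr(\{\nabla f(y_1),\dots,\nabla f(y_k)\})|>(1-\gamma)L/\sqrt k .$$

*Proof:* By scaling $f$ we may take $L=1$. Since $m\le2k/\eta^2$, we have $B\ge\eta^2n/(4k)-1$. We can thus choose $c$ and $C$ so that

$$4(T+2)^2e^{-\beta B}\le CT^2e^{-cn/k}.$$

If $B=0$ the probability bound is vacuous, so assume $B\ge1$.

Take a smooth function $\omega$ with $0\le\omega'\le1$, $|\omega|\le3\delta/2$, and $\omega(t)=t$ for $|t|\le5\delta/4$. Define

$$f=\omega\big(F/(1+10\eta)\big).$$

By Lemma 5.3, $F/(1+10\eta)$ is $1$-Lipschitz. So $f$ has the stated Lipschitz constant and range. A call to $f$ can be simulated by a call to $F$, so Lemma 5.4 applies. Assume that its conclusion holds.

For $y\in Y$ we have

$$R(y)\le\sigma_1+\sqrt2\,\delta\le\sigma_0,\qquad |F(y)|/(1+10\eta)\le5\sigma_1+\delta<5\delta/4 .$$

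Hence $|u(y)|=1$ and $\nabla f(y)=\nabla F(y)/(1+10\eta)$. It follows that $|\nabla f(y)-u(y)|\le20\eta=\gamma/2$. This proves (a).

For (b), let $v$ be the coordinatewise maximum of $u(y_1),\dots,u(y_k)$. These are nonnegative unit vectors, so

$$|v|^2\le k\qquad\text{and}\qquad\langle v,u(y_i)\rangle\ge1\quad\text{for all }i .$$

The vector $v$ has at most $kB$ nonzero coordinates, each at most $2B^{-1/2}$. Thus $|\langle v,e\rangle|\le2\|e\|$ for every $e$. Lemma 5.3 now gives

$$\langle v,\nabla f(y_i)\rangle\ge\frac{1-20\eta}{1+10\eta}\ge1-30\eta>1-\gamma .$$

The same inequality holds for every convex combination of these gradients. Since $|v|\le\sqrt k$, (b) follows. □

Let $Q(n)$ be the least number of calls with which a randomized algorithm solves the location problem, with probability at least $1/2$, for every $L$-Lipschitz $f$ on $R^n$ with $f(x_0)-\inf f\le\Delta$.

**Corollary 5.6.** *Fix $k\ge1$ and positive $L,\delta,\varepsilon,\Delta$ with $\Delta\ge3L\delta$. As $n\to\infty$,*

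$$Q(n)=\begin{cases}O(1)&\text{if }\varepsilon>L/\sqrt k,\\ O(n^3\log n)&\text{if }\varepsilon=L/\sqrt k,\\ e^{\Theta(n)}&\text{if }\varepsilon<L/\sqrt k .\end{cases}$$

*Proof:* The case $\varepsilon\ge L$ is trivial. Otherwise the first line follows from Theorem 3.2 and $\kappa(k,n)\le1/\sqrt k$. So does the second, because for $n\ge k\ge2$,

$$\frac1{\sqrt k}-\kappa(k,n)\ge\frac{k-1}{2n\sqrt k}.$$

For the third line, apply Theorem 5.5 with $\gamma=1-\varepsilon\sqrt k/L$. An algorithm that succeeds with probability $1/2$ on each function does so on our random function. Hence $CT^2e^{-cn/k}\ge1/2$. Proposition 2 gives the upper bound. □

**Corollary 5.7.** *Fix $\gamma\in(0,1)$ and let $\Delta\ge3L\delta$. Consider the task of finding a point whose $\delta$-ball contains either a gradient of length at most $(1-\gamma)L$ or two gradients with scalar product less than $-\gamma L^2$. Solving it with probability $1/2$ for all smooth $L$-Lipschitz functions with initial gap at most $\Delta$ requires $e^{\Omega(n)}$ calls.*

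*Proof:* Apply Theorem 5.5(a) with $k=1$. Every gradient on $Y$ has length at least $(1-\gamma/2)L$. Nonnegative vectors have nonnegative scalar products, so any two gradients on $Y$ have scalar product at least $-\gamma L^2$. □

*Remarks:* The constants in Theorem 5.5 do not depend on $k$. So for fixed $\gamma$ and $\varepsilon\le(1-\gamma)L/\sqrt k$, the location problem needs superpolynomially many calls whenever $k=o(n/\log n)$. We have not determined the threshold for location when $k$ is larger, nor whether $n/k$ is the correct order of the exponent when $k$ grows. Our constant $c$ is exponentially small in $1/\gamma$.

Both lower bounds use smooth functions. They therefore hold for the semismooth and weakly upper semismooth classes of [15], and for any generalized derivative that reduces to the gradient on smooth functions. They also hold for the constrained problem of [15], by taking a constraint that is never active. The absence of a bound on second derivatives is essential: if $\nabla f$ has Lipschitz constant $H$, gradient descent finds a gradient of length at most $\varepsilon$ in $O(1+H\Delta/\varepsilon^2)$ calls.
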